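# The Price of Clock Skew in Accelerated Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— In asynchronous dual methods for distributed model predictive control (DMPC), every node counts its own iterations. We determine how closely these counters must agree for acceleration to be possible. Suppose that each node updates at least once every $\overline K\ge5$ ticks, and that the counters differ by at most $D(t)$ at tick $t$. The envelope $D$ is known, starts at 1, and grows by zero or one per tick. We consider all rules in which the nodes form the same prescribed, possibly time-varying, linear combinations of their own past partial gradients. For quadratic duals on networks of arbitrary size, the best worst-case normalized error at a prescribed tick $k$ is of order $(\sum_{t<k}D(t)^{-1/2})^{-2}$, with constants depending only on $\overline K$. With state and input bounds, the same law holds up to a logarithm of $D(k)$. In the quadratic case, a skew of $d\le k$ iterations gives $d/k^2$, and a clock drift $\delta$ gives $1/k^2+\delta/k$.**

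***Index Terms*— Distributed model predictive control, asynchronous algorithms, clock skew, complexity bounds.**

## I. Introduction

Dual decomposition reduces a DMPC problem to the minimization of a smooth convex function, with one block of multipliers for each subsystem. Nesterov's method [2] then gives an $O(1/k^2)$ rate [3], provided that all nodes iterate together. Maffei, Iannelli, Glielmo and Borrelli [1] proposed to remove this requirement by letting each node read its momentum coefficient from its own iteration counter. Their model has no communication delays, but the counters may drift apart. This raises a quantitative question: what does a given disagreement between the counters cost?

Earlier work mostly concerns other forms of asynchrony. A gradient delay $d$ forces an error of order $d^2/k^2$ [4]. Gürbüzbalaban et al. [5] recently matched this up to logarithms, for small target errors, using a momentum method that does not wait for fresh gradients. Asynchronous momentum methods have also been analyzed for random activations [6] and under diagonal dominance [7]. Kamri, Hendrickx and Glineur [8] gave numerical evidence that accelerated coordinate descent loses its rate under a cyclic order. Even, Hendrikx and Massoulié [9] observe that time stamps make clock offsets harmless in their method, and a synchronizer [10] can simulate a common clock by exchanging control messages. To our knowledge, the optimal rate without such messages has not been determined as a function of the skew.

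In this paper we determine it, up to constants on quadratics, for every skew envelope and for the whole class of linear rules common to all nodes. These are the fixed-step methods of [11], run on local counters. They may have unlimited memory, vary in time, and wait.

The upper bound runs an accelerated proximal method [12]–[14] whose proximal step is proportional to the current skew. The lower bound is the main contribution. It shows that the motion of some nodes can be turned into gradient errors at others, although every value read is current. We also show that the $O(1/k^2)$ claim of [1, Th. 2] does not hold as stated.

## II. Problem setup

As in [1], the control problem is written as $\min\{\frac12z^\top Hz: Cz=c,\ z\in\mathcal Z\}$, with $H\succ0$ and $\mathcal Z$ a box. The function to be minimized is

$$q(\lambda)=-\min_{z\in\mathcal Z}\left[\tfrac12z^\top Hz-\langle\lambda,Cz-c\rangle\right].$$

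It is convex, and its gradient is $\kappa$-Lipschitz for any $\kappa\ge\|CH^{-1}C^\top\|$. We assume that it has a minimizer $\lambda^*$ and write $R=\|\lambda^0-\lambda^*\|$.

Without bounds, $q$ is quadratic with Hessian $V=CH^{-1}C^\top$. Conversely, every $\frac12\lambda^\top V\lambda$ with $V\succeq\mu I\succ0$ is such a dual. Take scalar subsystems, horizon one, zero initial state, unit input weight, terminal weight $I/\mu$ and input matrix $(V-\mu I)^{1/2}$.

### A. Schedules and local rules

At each tick $t=0,1,\dots$ some set of nodes updates. The counter $k_i(t)$ is the number of updates made by node $i$ before tick $t$.

*Assumption 1:* Every node updates at least once in any $\overline K$ consecutive ticks.

*Assumption 2:* For all $i,i',t$ we have $|k_i(t)-k_{i'}(t)|\le D(t)$, where $D(0)=1$ and $D(t+1)-D(t)\in\{0,1\}$.

A schedule satisfying both is *admissible*. The restriction on the growth of $D$ is natural because the skew changes by at most one per tick. For $D(t)=t+1$, Assumption 2 is vacuous and we recover the model of [1].

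A *local rule* consists of real coefficients $h_{jr},h'_{jr}$, $0\le r<j$, common to all nodes. After $j$ updates, the posted value and the estimate of node $i$ are

$$\tilde\lambda_i^j=\lambda_i^0-\sum_{r<j}h_{jr}g_i^r,\qquad \lambda_i^j=\lambda_i^0-\sum_{r<j}h'_{jr}g_i^r. \tag{1}$$

If node $i$ updates at tick $t$ with $k_i(t)=r$, then $g_i^r$ is $\nabla_iq$ evaluated at the currently posted vector $(\tilde\lambda_{i'}^{k_{i'}(t)})_{i'}$. The output at tick $k$ is $\lambda(k)=(\lambda_i^{k_i(k)})_i$. The coefficients may depend on $\kappa$, $\overline K$, $D$ and $k$.

### B. The optimal rate

Define

$$S_k=\sum_{t=0}^{k-1}\frac1{\sqrt{D(t)}}.$$

***Theorem 1:*** Fix $\overline K\ge5$, $D$, $\kappa>0$ and $k\ge1$. All functions below have a $\kappa$-Lipschitz gradient and a minimizer, and $C_{\overline K}$ depends only on $\overline K$.

(a) For every local rule there are a DMPC problem without bounds, an initial point with $R>0$, and an admissible schedule such that
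$$q(\lambda(k))-q(\lambda^*)\ge10^{-6}\,\kappa R^2/S_k^2.$$

(b) There is a local rule such that, for every convex quadratic $q$ and every admissible schedule,
$$q(\lambda(k))-q(\lambda^*)\le C_{\overline K}\,\kappa R^2/S_k^2.$$

(c) There is a local rule that satisfies the bound in (b), multiplied by $\log(eD(k))$, for every convex $q$.

The size of the network in (a) depends on $k$. Its Hessian has all diagonal entries equal to $6\kappa/13$. Therefore (a) also holds when a node's coefficients depend on its own Hessian block, as in the Jacobi scaling of [1].

## III. Distributed proximal method

Let $\Delta(j)=D(\overline Kj)$ and $N(j)=j+\Delta(j)$. If some counter is below $j$ at tick $t$, then $t<\overline Kj$, so all counters are below $N(j)$. Hence

$$k_i(t)\ge N(j)\ \text{ for some }i\quad\Longrightarrow\quad k_{i'}(t)\ge j\ \text{ for all }i'. \tag{2}$$

The method works in phases $l=1,2,\dots$, the first starting at counter 0. Fix an integer $p\ge1$. If phase $l$ starts at counter $n_0$, set $b_l=\Delta(n_0)$ and

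$$n_1=N(n_0),\quad n_2=N(n_1)+p\overline Kb_l,\quad n_3=N(n_2),\quad n_4=N(n_3+1).$$

The next phase starts at $n_4$. Since $\Delta(j)\le b_l+\overline K(j-n_0)$ for $j\ge n_0$, there is $C_1$ depending only on $\overline K$ such that

$$n_4-n_0\le C_1pb_l,\qquad b_1=1,\qquad b_l\le b_{l+1}\le\Gamma b_l, \tag{3}$$

where $\Gamma=1+\overline KC_1p$.

The outer iteration is that of Monteiro and Svaiter [13]. Given steps $\tau_l>0$, define $a_l>0$ by $A_0=0$, $A_l=A_{l-1}+a_l$ and $a_l^2=\tau_lA_l$. Start from $x_0=v_0=w_0=\lambda^0$. Phase $l$ computes an approximate minimizer $x_l$ of

$$\Phi_l(x)=q(x)+\frac{\|x-y_l\|^2}{2\tau_l},\qquad y_l=\frac{A_{l-1}x_{l-1}+a_lv_{l-1}}{A_l},$$

starting from a point $s_l$. It then sets

$$v_l=v_{l-1}-a_l\nabla q(x_l),\qquad a_lw_l=A_lx_l-A_{l-1}x_{l-1}. \tag{4}$$

For part (b) we take $\kappa\tau_l=b_l$ and $s_l=(A_{l-1}x_{l-1}+a_lw_{l-1})/A_l$. For part (c) we take $\kappa\tau_l=b_l/\log(eb_l)$ and $s_l=y_l$. In both cases $\kappa\tau_l\ge1$. Put $L_l=\kappa+1/\tau_l$.

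**Algorithm 1:** phase $l$ at node $i$.

1) Post block $i$ of $s_l$ on reaching counter $n_0$.
2) In each update made with counter in $[n_1,n_2)$, subtract $\nabla_i\Phi_l/L_l$ from the posted value. The final value is block $i$ of $x_l$.
3) In the update made with counter $n_3$, read $\nabla_iq$ and compute block $i$ of (4).
4) Otherwise leave the posted value unchanged.

Every quantity is $\lambda_i^0$ plus a prescribed combination of the node's own gradients, so this is a local rule. The output is $x_m$, where $m$ is the number of phases completed by counter $\lfloor k/\overline K\rfloor$. Every node has reached that counter by tick $k$.

### A. Convergence analysis

***Lemma 1:*** In step 3 every node reads its block of $\nabla q(x_l)$. Moreover,

$$\Phi_l(x_l)-\min\Phi_l\le\eta_l\,(\Phi_l(s_l)-\min\Phi_l),\qquad \eta_l=\exp\Big(-\frac{pb_l}{2\overline K^2\kappa\tau_l}\Big).$$

*Proof:* By (2), no node begins step 2 before all have posted $s_l$. Likewise, no node performs step 3 before all have finished step 2, and no node posts $s_{l+1}$ before all have performed step 3. This gives the first claim.

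At the first tick when all counters are at least $n_1$, they are all at most $N(n_1)$. Thus every update in the next $p\overline Kb_l$ ticks is a gradient step.

A tick with increment $d$ decreases $\Phi_l$ by at least $L_l\|d\|^2/2$. Consider $\overline K$ consecutive ticks in the period just described, starting at $x$, with increments $d_1,\dots,d_{\overline K}$. The part of $\nabla\Phi_l(x)$ on the blocks updated at the $t$-th tick has norm at most $L_l\sum_{r\le t}\|d_r\|$. Every block is updated, so

$$\frac2{\tau_l}(\Phi_l(x)-\min\Phi_l)\le\|\nabla\Phi_l(x)\|^2\le\overline K^2L_l^2\sum_t\|d_t\|^2.$$

The gap therefore contracts by the factor $1-1/(\overline K^2L_l\tau_l)$. This happens $pb_l$ times, and $L_l\le2\kappa$. ∎

***Lemma 2:*** For a suitable $p$ depending only on $\overline K$, both tunings give $A_m(q(x_m)-q(\lambda^*))\le R^2$ on their respective classes of functions.

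*Proof:* Assume $\lambda^*=0$ and $q(0)=0$. Let $x_l^*$ minimize $\Phi_l$, and put $\rho_l=\nabla\Phi_l(x_l)$. The definitions give

$$x_l-y_l=\frac{\tau_l}{a_l}(w_l-v_{l-1}),\qquad w_l-v_l=a_l\rho_l. \tag{5}$$

Add the convexity inequalities at $x_l$ towards $x_{l-1}$ and towards $0$, with weights $A_{l-1}$ and $a_l$. This gives

$$A_lq(x_l)-A_{l-1}q(x_{l-1})\le\langle v_{l-1}-v_l,w_l\rangle. \tag{6}$$

*General convex $q$.* Take $p=8\overline K^2$, so that $\tau_lL_l\sqrt{\eta_l}\le2b_l(eb_l)^{-2}\le\frac12$. Smoothness, Lemma 1 and strong convexity give

$$\tau_l\|\rho_l\|\le\tfrac12\|y_l-x_l^*\|\le\tfrac12\big(\|y_l-x_l\|+\tau_l\|\rho_l\|\big).$$

By (5), $\|w_l-v_l\|\le\|w_l-v_{l-1}\|$. The right side of (6) is therefore at most $\frac12(\|v_{l-1}\|^2-\|v_l\|^2)$, and the sum telescopes.

*Quadratic $q$.* We keep the slack in (6), an idea used for inexact proximal steps in [15]. With $\|x\|_V^2=x^\top Vx$, the slack is

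$$\tfrac12\big(A_{l-1}\|x_l-x_{l-1}\|_V^2+a_l\|x_l\|_V^2\big)\ge\tfrac12\tau_l\|w_l\|_V^2,$$

by (4) and the Cauchy–Schwarz inequality.

Put $\delta_l=w_l-w_{l-1}$ for $l\le m$, put $\delta_{m+1}=-w_m$, and let

$$Q=\sum_{l=1}^{m+1}\|\delta_l\|^2+\sum_{l=1}^m\tau_l\|w_l\|_V^2.$$

Substituting $v_l=w_l-a_l\rho_l$ in (6) and summing by parts, we obtain

$$A_mq(x_m)+\tfrac12Q\le\tfrac12R^2-\sum_{l=1}^ma_l\langle\rho_l,\delta_{l+1}\rangle. \tag{7}$$

Here $\eta_l=\eta=e^{-p/(2\overline K^2)}$, while $\Gamma$ is linear in $p$. We can thus choose $p$ with $2\sqrt\eta\le1/(4+4\Gamma)$. In the norm $\|x\|_l^2=\|x\|^2+\tau_l\|x\|_V^2$, Lemma 1 and the triangle inequality give $\|x_l-x_l^*\|_l\le2\sqrt\eta\|x_l-s_l\|_l$.

We also have $\tau_l\rho_l=(I+\tau_lV)(x_l-x_l^*)$ and $x_l-s_l=\tau_l\delta_l/a_l$. Consequently,

$$|a_l\langle\rho_l,\delta_{l+1}\rangle|\le2\sqrt\eta\,\|\delta_l\|_l\|\delta_{l+1}\|_{l+1}.$$

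By (3) and $\kappa\tau_1=1$, we have $\sum_{l=1}^{m+1}\|\delta_l\|_l^2\le2(1+\Gamma)Q+2R^2$. The last sum in (7) is therefore at most $\frac12Q+\frac12R^2$ in absolute value. ∎

*Proof of Theorem 1(b),(c):* The counters $0,\dots,\lfloor k/\overline K\rfloor$ lie in the first $m+1$ phases. By (3),

$$S_k\le\overline K\sum_{j\le k/\overline K}\Delta(j)^{-1/2}\le\overline KC_1p\sum_{l=1}^{m+1}\sqrt{b_l}.$$

If $m=0$, then $S_k$ is bounded by a constant, and the initial error bound $\kappa R^2/2$ suffices. Otherwise the last sum is at most $(1+\sqrt\Gamma)\sum_{l\le m}\sqrt{b_l}$.

Finally, $\sqrt{A_l}-\sqrt{A_{l-1}}\ge a_l/(2\sqrt{A_l})=\sqrt{\tau_l}/2$, and $b_l\le D(k)$ for $l\le m$. Lemma 2 gives both bounds. ∎

## IV. Lower bound for every local rule

Fix a local rule and rescale so that $\kappa=13$. The notation of this section is independent of Section III.

We first build networks in which the increments of some nodes become prescribed gradient errors at others. A separation argument then shows that a rule that succeeds on all these networks must satisfy a weighted energy inequality. Finally, we contradict that inequality.

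### A. Turning motion into gradient errors

Given a scalar $y_0$ and inputs $u_0,\dots,u_{k-1}$, define

$$y_j=y_0-\sum_{r<j}h_{jr}[6(y_r-z_r)+u_r],\qquad z_j=y_0-6\sum_{r<j}h_{jr}(z_r-y_{r+1}). \tag{8}$$

Define $y'_j$ by the first formula with $h'$ in place of $h$, and put $d_j=y_{j+1}-y_j$. Both $y_j-y_0$ and $y'_j-y_0$ are linear functions of $u_0,\dots,u_{j-1}$ alone.

For $\theta\in[0,1)$, consider the timetable

$$t_\theta(j)=3j+\lfloor\theta D(j)\rfloor.$$

Its increments are 3 or 4. Let $n_\theta(t)=\#\{j:t_\theta(j)<t\}$.

A *run* is a tuple $\omega=(\theta,\nu,y_0,u)$ with $\nu\in[0,1]$. Its errors and its loss are

$$e_j=u_j-\nu y_j,\qquad F=\frac\nu2\bar y_\theta^{\,2},\quad\text{where }\bar y_\theta=\tfrac12\big(y'_{n_\theta(k)}+y'_{n_\theta(k-1)}\big).$$

If $t=t_\theta(j)$ with $j<k$, put $P_t=d_j^2$ and $E_t=e_j^2$. Otherwise put $P_t=E_t=0$. A finite family of runs is *balanced* if, for every $t$,

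$$\sum_\omega E_t\le\sum_\omega P_t\qquad\text{and}\qquad\sum_\omega E_t\le\sum_\omega P_{t-1}. \tag{9}$$

***Lemma 3:*** For every balanced family there are a matrix $0\preceq V\preceq13I$ with all diagonal entries 6, an initial point, and an admissible schedule such that, for $q=\frac12\lambda^\top V\lambda$,

$$\|\lambda^0\|^2=2\sum_\omega y_0^2,\qquad q(\lambda(k))\ge\sum_\omega F.$$

*Proof:* Let $M\ge2k+2$ be a power of two. Choose distinct columns $\xi_*=\mathbf1/\sqrt M,\xi_0,\dots,\xi_{k-1}$ of the orthogonal Sylvester–Hadamard matrix, whose entries are $\pm1/\sqrt M$. Each run receives $M$ scalar *leaves*, forming a vector $Y_\omega$, and one scalar *hub* $Z_\omega$. Initially $Y_\omega=y_0\xi_*$ and $Z_\omega=y_0$.

*The schedule.* At tick $t=t_\theta(j)$, the leaves on which $\xi_t$ is positive update. The other leaves update at $t+1$, and the hub updates at $t+2$. For $t\ge k$, any split of the leaves may be used.

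Each node first updates by tick 2, and its successive updates are at most 5 ticks apart. At tick $t$, all counters lie between $\lceil(t-D(t)-1)/3\rceil$ and $\lceil t/3\rceil$. They differ by at most $\lceil(D(t)+1)/3\rceil\le D(t)$. The schedule is thus admissible.

*The objective.* For $t<k$, let $\Omega_t$ be the set of runs that start a cycle at $t$. Let $\mathbf d_t,\mathbf e_t\in\mathbb R^{\Omega_t}$ collect their increments and errors in that cycle. By (9), there are matrices $U_t$ and $W_t=W_t^\top$ of norm at most 2 with

$$U_t\mathbf d_{t-1}=2\mathbf e_t,\qquad W_t\mathbf d_t=2\mathbf e_t.$$

Indeed, $U_t$ can be taken of rank at most one, and $W_t$ a multiple of a reflection or of the identity. For $t=0$ we have $\mathbf e_0=0$ and omit $U_0$. With $X_t=(\langle\xi_t,Y_\omega\rangle)_{\omega\in\Omega_t}$, set

$$q=\sum_\omega\Big[3\|Y_\omega-Z_\omega\xi_*\|^2+\frac{\nu_\omega}2\|Y_\omega\|^2+\frac{\zeta_\omega}2\|\Pi Y_\omega\|^2\Big]+\sum_{t<k}\Big[X_t^\top U_tX_{t-1}-\frac12X_t^\top W_tX_t\Big].$$

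Here $\Pi$ projects onto the unused Hadamard columns. Its diagonal is constant and at least $1/2$. Without the $\zeta_\omega$ term, the leaves of a run have a common diagonal Hessian entry in $[5,8]$. We choose $\zeta_\omega\in[-4,2]$ to make that entry 6, as it already is at the hubs.

The Hessian splits into three orthogonal parts:

- On $\xi_*$ and the hub of a run, it is $\left(\begin{smallmatrix}6+\nu&-6\\-6&6\end{smallmatrix}\right)$.
- On the unused columns, it is $6+\nu+\zeta$.
- On the columns $\xi_t$, it is the diagonal $6+\nu$ plus a block tridiagonal matrix of norm at most 6.

Hence $0\preceq V\preceq13I$ and $q\ge\sum_\omega\frac{\nu_\omega}2\langle\xi_*,Y_\omega\rangle^2$.

*The trajectory.* We show by induction on the ticks $t<k$ that, in its cycle $j$, every leaf reads $M^{-1/2}[6(y_j-z_j)+u_j]$ and the hub reads $6(z_j-y_{j+1})$. Leaves with counter $j$ then post $y_j/\sqrt M$, and the hub posts $z_j$.

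At tick $t$, the only runs with unequal leaves are those in $\Omega_{t-1}$. They have $Y_\omega=y_j\xi_*+\frac12d_j(\xi_*+\xi_{t-1})$. Thus $\Pi Y_\omega=0$, $X_{t-1}=\mathbf d_{t-1}/2$, and all other $X_s$ vanish. The gradient of the second sum in $q$ acts on three disjoint sets of runs:

- For a run in $\Omega_t$, it is $e_j\xi_t$, and the updating leaves have $\xi_t>0$.
- For a run in $\Omega_{t-1}$, it is $-e_j\xi_{t-1}$, and the updating leaves have $\xi_{t-1}<0$.
- For a run in $\Omega_{t-2}$, it acts on the leaves, but only the hub updates.

Every updating leaf therefore receives the additional term $e_j/\sqrt M$. Since $\nu y_j+e_j=u_j$, the induction is complete.

At tick $k$, the vector of leaf estimates of a run has component $\bar y_\theta$ along $\xi_*$. This gives the bound on $q(\lambda(k))$. ∎

### B. An energy inequality

The next lemma borrows two ideas from robust control: separation of quadratic constraints [16] and averaging over time shifts [17]. We apply (8) componentwise to vectors and write $\hat y=\int_0^1\bar y_\theta\,d\theta$.

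***Lemma 4:*** Let $\varepsilon>0$. Suppose that no balanced family has $\sum F\ge\varepsilon\sum y_0^2>0$. Then there are positive numbers $\sigma_t,\pi_t$ such that the weights

$$\gamma_j=\frac1{D(j)}\sum_{t=3j}^{3j+D(j)-1}(\sigma_t+\pi_{t+1}),\qquad \chi_j=\frac1{D(j)}\sum_{t=3j}^{3j+D(j)-1}(\sigma_t+\pi_t)$$

satisfy

$$\tfrac12\hat y^\top A\hat y+\sum_{j<k}\big(\gamma_j\|d_j\|^2-\chi_j\|u_j-Ay_j\|^2\big)<\varepsilon\|y_0\|^2 \tag{10}$$

for every symmetric $0\preceq A\preceq I$ and all vector data $(y_0,u)\ne0$.

*Proof:* Map each run with $y_0^2+\|u\|^2=1$ to the vector

$$\big(F-\varepsilon y_0^2,\ (P_t-E_t)_{0\le t\le4k},\ (P_{t-1}-E_t)_{0\le t\le4k}\big).$$

Only finitely many timetables occur for $j<k$, so the convex hull of the image is compact.

Suppose that the hull meets the nonnegative orthant. Rescaling the runs gives a balanced family of nonzero runs with $\sum F\ge\varepsilon\sum y_0^2$. By hypothesis, all its initial values vanish. If all inputs before tick $t$ vanish, then $\sum P_{t-1}=0$, so (9) forces the inputs at tick $t$ to vanish too. By induction all inputs vanish, a contradiction.

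Strict separation now gives a linear functional with nonnegative coefficients that is negative on the hull. By compactness we may make all its coefficients positive, and we normalize them to $(1,\sigma,\pi)$. Every nonzero run then satisfies

$$F+\sum_{j<k}\big[(\sigma_{t_\theta(j)}+\pi_{t_\theta(j)+1})d_j^2-(\sigma_{t_\theta(j)}+\pi_{t_\theta(j)})e_j^2\big]<\varepsilon y_0^2.$$

The quantities $d_j,e_j$ do not depend on $\theta$. Integrating over $\theta$ and applying Jensen's inequality to $F$ gives the scalar case of (10). Diagonalizing $A$ gives the general case. ∎

The multipliers may vary arbitrarily fast in time. Their averages nevertheless have the following structure.

***Lemma 5:*** The set $\{0,\dots,k-1\}$ splits into consecutive, possibly empty intervals $I_1,\dots,I_m$, each of one of two types:

- *early:* $\chi_j\le3\gamma_r$ for all $r<j$ in the interval;
- *late:* $\chi_j\le3\gamma_r$ for all $r\ge j$ in the interval.

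Moreover, there are numbers $\ell_1,\dots,\ell_{m+1}\ge1$ with $|I_i|\le\ell_i\le\ell_{i+1}\le2\ell_i$ and

$$\Sigma:=\sum_{i=1}^{m+1}\sqrt{\ell_i}\le15S_k.$$

*Proof:* Divide the indices into windows. A window starting at $j_0$ has length $\ell=\lceil D(j_0)/3\rceil$, except that the last one is cut at $k$. Within a window, $D(j)\le\frac43D(j_0)\le4\ell$. The next value of $\ell$ lies in $[\ell,2\ell]$.

Let $t^*$ be three times the last index of the window. For every $j$ in the window, $3j\le t^*\le3j+D(j)-1$. Split the sum $D(j)\chi_j$ into the part $\chi_j^-$ with $t\le t^*$ and the remainder $\chi_j^+$. Then $\chi_j^-$ is nonincreasing in $j$, and $\chi_j^+$ is nondecreasing. Also,

$$D(r)\gamma_r\ge\sum_{t=3r+1}^{3r+D(r)-1}(\sigma_t+\pi_t)\ge\begin{cases}\chi_j^-,&r<j,\\ \chi_j^+,&r\ge j,\end{cases}$$

for $r$ in the same window.

The indices with $\chi_j^-\ge\chi_j^+$ form an initial segment. Since $2D(r)/D(j)\le3$, this segment is early and the rest of the window is late. Assign the window's $\ell$ to both intervals, and put $\ell_{m+1}=\ell_m$.

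Each uncut window contributes at least $\sqrt\ell/2$ to $S_k$, and the first window is uncut. The sum of $\sqrt\ell$ over all windows is therefore at most $2(1+\sqrt2)S_k\le5S_k$. The quantity $\Sigma$ is at most three times this sum. ∎

The *anchor* of a nonempty interval is its first index if it is early, and its last index plus one if it is late. Let $-T_i$ be the value of $y-y_0$ at the anchor of $I_i$ when the scalar input is 1 on $I_i$ and 0 elsewhere. Thus $T_i=0$ for early intervals. Put $T_i=0$ also for empty intervals and for $i=m+1$.

***Lemma 6:*** If (10) holds, then $|T_i|\le2\ell_i$.

*Proof:* Let $I_i$ be late, and put $\underline\gamma_j=\min\{\gamma_r:r\in I_i,\ r\ge j\}$. This sequence is positive and nondecreasing, and $\chi_j\le3\underline\gamma_j$.

For $n\in I_i$, apply (10) with $A=0$, $y_0=0$, and the unit input cut off after index $n$. By causality, the increments $d_j$ with $j\le n$ are unaffected by the cutoff. Hence

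$$\sum_{j\in I_i,\ j\le n}\underline\gamma_j(d_j^2-3)\le0\qquad\text{for all }n\in I_i.$$

Abel summation against the nonincreasing sequence $1/\underline\gamma_j$ gives $\sum_{j\in I_i}d_j^2\le3|I_i|$. Therefore $|T_i|\le\sqrt3\,|I_i|$. ∎

### C. A chain with one link per interval

We now adapt the chain construction of [2]. The links have unequal strengths, and a correction by the numbers $T_i$ handles the late intervals.

*Proof of Theorem 1(a):* Put $\varepsilon=1/(13500S_k^2)$, and suppose that the hypothesis of Lemma 4 holds. Superscripts denote coordinates in $\mathbb R^{m+1}$.

*The matrix.* Let $a^{(i)}=\ell_i^{1/4}$, so that $\|a\|^2=\Sigma$. Define a tridiagonal matrix $J\succ0$ by

$$x^\top Jx=\sum_{i=1}^{m+1}\frac1{20\sqrt{\ell_i}}\Big(\frac{x^{(i)}}{a^{(i)}}-\frac{x^{(i-1)}}{a^{(i-1)}}\Big)^2,$$

where the second fraction is zero for $i=1$. Then $Ja$ is supported on the first coordinate. By the Cauchy–Schwarz inequality,

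$$x^{(m+1)}=a^{(m+1)}\quad\Longrightarrow\quad x^\top Jx\ge\frac1{20\Sigma}. \tag{11}$$

Let $\Lambda=\operatorname{diag}(\ell_i)$ and $T=\operatorname{diag}(T_i)$. The diagonal, superdiagonal and subdiagonal entries of $\Lambda J$ are bounded in absolute value by $2/20$, $1/20$ and $2/20$. Hence $\|\Lambda J\|\le1/4$, and $\|TJ\|\le1/2$ by Lemma 6. Set

$$A=(J^{-1}-T)^{-1}=J(I-TJ)^{-1}.$$

The symmetric matrix $J^{1/2}TJ^{1/2}$ is similar to $TJ$, so $A\succeq\frac23J$. Also $\|\Lambda A\|\le1/2$. Writing $\Pi_i$ for the projection onto coordinates $i,\dots,m+1$, we get

$$A\preceq I,\qquad\|\Pi_iA\|\le\frac1{2\ell_i}. \tag{12}$$

The matrix $A$ has the following *chain property*. Let $y_0\in\{a,0\}$ and $f=Ay$. Suppose that $y-y_0$ vanishes beyond coordinate $i$ and has $i$-th entry $-T_if^{(i)}$. Then $f$ vanishes beyond coordinate $i$.

To see this, write $f=Jy_0+J(y-y_0+Tf)$. The $i$-th entry of the vector in parentheses is zero. Since $J$ is tridiagonal, the part $f_>$ beyond coordinate $i$ satisfies $f_>=J_>T_>f_>$, where $J_>,T_>$ are the corresponding principal submatrices. As $\|J_>T_>\|\le1/2$, it follows that $f_>=0$.

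*The input.* Take $y_0=a$. We choose the inputs one interval at a time, so that on $I_i$ they vanish beyond coordinate $i$. Let $I_i$ be nonempty with anchor $b$, and let $\mathbf 1_i$ be the $i$-th unit vector. Set

$$u_j=(I-\Pi_i)Ay_j+\phi\,\mathbf1_i\quad(j\in I_i),\qquad\text{where }\ \phi=(Ay_b)^{(i)}. \tag{13}$$

The condition on $\phi$ is a scalar affine equation, whose solvability we check below.

For any solution, $y_b-y_0$ vanishes beyond coordinate $i$ and has $i$-th entry $-T_i\phi$. The chain property gives $\Pi_iAy_b=\phi\mathbf1_i$. Consequently,

$$u_j-Ay_j=\Pi_iA(y_b-y_j).$$

Up to sign, $y_b-y_j$ is a sum of at most $\ell_i$ increments $d_r$ with $r\in I_i$. By the choice of the anchor, each of them has $\chi_j\le3\gamma_r$. From (12),

$$\sum_{j\in I_i}\chi_j\|u_j-Ay_j\|^2\le\frac34\sum_{r\in I_i}\gamma_r\|d_r\|^2. \tag{14}$$

If the equation for $\phi$ had no solution, its homogeneous version would be solved by $\phi=1$. That version has $y_0=0$ and zero inputs before $I_i$. Continue it with $u_j=Ay_j$ after $I_i$. The derivation of (14) still applies, so the left side of (10) is nonnegative while the right side is zero. This is impossible, so (13) is solvable.

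*The contradiction.* No input reaches coordinate $m+1$, so $\hat y^{(m+1)}=a^{(m+1)}$. Combining (10), (14) and (11) gives

$$\varepsilon\Sigma>\tfrac12\hat y^\top A\hat y\ge\frac1{60\Sigma}.$$

This contradicts $\Sigma\le15S_k$.

Some balanced family therefore has $\sum F\ge\varepsilon\sum y_0^2>0$. Lemma 3 turns it into an instance with $\lambda^*=0$ and error at least

$$\frac{\varepsilon R^2}2=\frac{\kappa R^2}{351000\,S_k^2}.$$

Finally, replace $V$ by $(1-s)V+6sI$ with $s>0$ small. This matrix is positive definite, has the same diagonal, and has norm at most 13. It is a DMPC dual Hessian by Section II. The error is continuous in $s$, which proves (a). ∎

## V. Examples

### A. Example: offsets and drift

Evaluating $S_k$ gives Table I. Its constants depend only on $\overline K\ge5$.

| Clocks | Envelope $D(t)$ | Optimal error divided by $\kappa R^2$ |
|---|---|---|
| Skew at most $d$ | $\min(t+1,d)$ | $\Theta(\min(k,d)/k^2)$ |
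| Polynomial skew, $0<a<1$ | $1+\lfloor t^a\rfloor$ | $\Theta(k^{a-2})$ |
| Drift $0<\delta\le1$ | $1+\lfloor\delta t\rfloor$ | $\Theta(1/k^2+\delta/k)$ |
| Assumption 1 only | $t+1$ | $\Theta(1/k)$ |

TABLE I. Optimal worst-case rates of local rules on quadratic duals.

Holding each Nesterov iterate until all nodes must have seen it gives the guarantee $O(d^2/k^2)$. Algorithm 1 improves this by a factor $d$.

Since $S_k/k\to\lim_tD(t)^{-1/2}$, local rules admit a uniform $O(\kappa R^2/k^2)$ guarantee if and only if the envelope is bounded. By Theorem 1(c), this equivalence also holds with state and input bounds.

### B. Example: the safeguarded Nesterov method

The method of [1] uses

$$\tilde\lambda_i^j=\lambda_i^j+\frac{j-1}{j+2}(\lambda_i^j-\lambda_i^{j-1}),\qquad\lambda_i^{j+1}=\tilde\lambda_i^j-\alpha_iV_i^{-1}g_i^j,$$

with $\lambda_i^{-1}=\lambda_i^0$. A safeguard sets $\lambda_i^{j+1}=\lambda_i^j$ whenever $\langle g_i^j,\lambda_i^j-\tilde\lambda_i^j\rangle\le0$. The safeguard is nonlinear, so Theorem 1 does not cover it. Read literally, it rejects every step, because the momentum starts at zero. We therefore consider it with a strict inequality.

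***Proposition 1:*** The method with the strict safeguard can diverge on a two-node quadratic DMPC dual, with $\overline K=2$, skew at most one, and step sizes satisfying [1, (13)].

*Proof:* Take $V=\left(\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right)$ with $0<\rho<1$, $\alpha_i=1/2$, and $\lambda^0=-(1,1)^\top$. The step condition is $2\ge1+\rho$, which holds. Update both nodes together $j_0$ times, and alternate between them afterwards.

At the $n$-th alternating tick, let $Y_n$ be the posted value of the active node, and let $p_n=\tilde\lambda_i-\lambda_i$ be its momentum. Put $f_n=(\rho Y_{n+1}-Y_n)/2$ and $c_n=(1-\rho^2)Y_n/2$. The step is accepted if $p_n,f_n\ge0$. While steps are accepted,

$$p_{n+2}=\beta_n(p_n+f_n),\qquad c_{n+1}=\frac{c_n+(1-\rho^2)f_n}\rho,\qquad f_{n+1}=\frac\rho2(p_{n+2}-f_n)-c_{n+1},$$

where $j_0/(j_0+3)\le\beta_n<1$. As $j_0\to\infty$ and $\rho\to1$, these linear maps on $(p_n,p_{n+1},f_n,c_n)$ converge, uniformly in $n$, to

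$$(p,p',f,c)\mapsto(p',\ p+f,\ p/2-c,\ c).$$

Its characteristic polynomial is $(r-1)(r^3-r-\frac12)$. The root $r\approx1.19$ is simple and strictly dominant, with eigenvector $(1,r,1/(2r),0)$. Hence a sufficiently narrow cone around this vector, taken in eigenvector coordinates, is preserved and expanded by all nearby maps. The first three entries are positive in this cone.

The orbit of $(1,1,0,0)$ under the limit map has these three entries positive from the first step on. By the Perron–Frobenius theorem, it enters the interior of the cone after finitely many steps.

For fixed $j_0$ and $\rho\to1$, no simultaneous step is rejected. The state at the start of alternation, divided by $(1-\rho)/2$, tends to $(\frac{j_0-1}4,\frac{j_0-1}4,1,-2)$. Choose $j_0$ large and then $\rho$ close to 1. By continuity, the actual orbit enters the cone without a rejection and stays there. Thus $p_n\to\infty$ geometrically, and the iterates are unbounded. ∎

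## VI. Conclusion

For linear rules common to all nodes and $\overline K\ge5$, a tick during which the counters may differ by $D$ is worth about $1/\sqrt D$ synchronous accelerated iterations. This holds for every skew envelope, up to constants on quadratic duals and up to a logarithm on general ones.

It remains open whether that logarithm is necessary, how the constants depend on $\overline K$, and whether the lower bound extends to $2\le\overline K\le4$ or to nonlinear rules.

## References

[1] A. Maffei, L. Iannelli, L. Glielmo, and F. Borrelli, "Asynchronous cooperative method for distributed model predictive control," in *Proc. IEEE Conf. Decision and Control*, 2016.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[3] P. Giselsson, M. Doan, T. Keviczky, B. De Schutter, and A. Rantzer, "Accelerated gradient methods and dual decomposition in distributed model predictive control," *Automatica*, vol. 49, no. 3, 2013.

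[4] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Algorithmic Learning Theory*, 2020.

[5] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[6] R. Hannah, F. Feng, and W. Yin, "A2BCD: An asynchronous accelerated block coordinate descent algorithm with optimal complexity," arXiv:1803.05578, 2018.

[7] E. Pond, A. Sebok, Z. Bell, and M. Hale, "Technical report: A totally asynchronous Nesterov's accelerated gradient method for convex optimization," arXiv:2406.10124, 2024.

[8] Y. Kamri, J. M. Hendrickx, and F. Glineur, "On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions," arXiv:2211.17018, 2022.

[9] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

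[10] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[11] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Math. Program.*, vol. 145, 2014.

[12] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, no. 4, 1992.

[13] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, no. 2, 2013.

[14] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," arXiv:1506.02186, 2015.

[15] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "RECAPP: Crafting a more efficient catalyst for convex optimization," arXiv:2206.08627, 2022.

[16] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, no. 3, 1993.

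[17] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, no. 7, 1991.
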